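# How Exact Can "Plus/Minus the Learning Rate" Be? A Sharp Trade-off Between Length and Overcoverage for Predetermined SGD Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chee, Kim and Toulis (2023) showed that one pass of stochastic gradient descent (SGD) gives confidence intervals whose length is set by the learning rate alone. Their intervals overcover, up to 99.4% at nominal level 95%. We determine how much of this overcoverage can be removed.

Let the eigenvalues of the Fisher information lie in $[1,\kappa]$, and consider the intervals $\hat\theta_j\pm z\sqrt{w/N}$. Among all methods built from predetermined implicit SGD steps and convex averages, with any number of passes, the smallest worst-case asymptotic coverage error over regular, well-specified convex models is
$$\exp\{-(4K+o(1))\,w\}\qquad\text{as } w\to\infty .$$
Here $K$ is the complete elliptic integral of modulus $1/\kappa$, so the exponent is $2\pi$ when $\kappa=\infty$. The lower bound holds at every sample size. The last iterate of a single pass attains it, with a learning rate that is not monotone. We also show that the original method is optimal in this class at $w=1$, and that an asymptotically exact joint confidence ball in dimension $p\to\infty$ has the sharp threshold $w=\log p/(8K)$.

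## 1 Introduction

Statistical inference with SGD usually requires some estimate of the variability of the iterates. Chee et al. (2023) observed that in likelihood models this step can be skipped, because the learning rate already bounds the variance.

To be specific, let $Z_1,\dots,Z_N$ be i.i.d. data with negative log-likelihood $\ell(\theta;Z)$, true parameter $\theta_\star\in\mathbb R^p$ and Fisher information $F_\star$. From a fixed starting point $\theta_0$, the classical and implicit updates are
$$\theta_n=\theta_{n-1}-\gamma_n\nabla\ell(\theta_{n-1};Z_n),\qquad \theta_n=\theta_{n-1}-\gamma_n\nabla\ell(\theta_n;Z_n).$$
The method needs a lower bound on the eigenvalues of $F_\star$, and we rescale $\theta$ so that this bound is 1. The eigenvalues then lie in $\Lambda=[1,\kappa]$, where $1<\kappa\le\infty$ and $\kappa=\infty$ means $\Lambda=[1,\infty)$. We study the intervals
$$C_{N,j}=\Big[\hat\theta_j-z\sqrt{w/N},\ \hat\theta_j+z\sqrt{w/N}\Big],\qquad z=\Phi^{-1}(1-\alpha/2).\tag{1}$$

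Chee et al. take $\gamma_n=\gamma/n$, $\hat\theta=\theta_N$ and $w=\gamma\ge1$. They prove asymptotic validity, bound the overcoverage in their Theorem 3.3, and describe it in their Remark 2 as an unavoidable cost of simplicity. That remark raises a question. Could another schedule, iterate averaging, or more passes make these intervals exact? If not, how close can they come?

### 1.1 Contributions

The answer is governed by the constant
$$K=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-t^2/\kappa^2)}}\ \ge\ \frac\pi2 .$$

- **A lower bound.** Every predetermined combination of implicit steps and convex averages has coverage error at least $e^{-(4K+o(1))w}$ in a Gaussian model. This holds for every $N$, even if the method is tuned knowing $F_\star$ (Theorem 3.1).
- **A matching schedule.** In regular models, one pass of either update gives asymptotically valid intervals with overcoverage at most $e^{-(4K-o(1))w}$ (Theorem 3.2). Schedules $\gamma/n$ achieve only order $1/w$.
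- **Two exact optima.** At $w=1$, no method in our class improves on Chee et al. (Theorem 3.3). For $\kappa=\infty$, the best nonincreasing schedule of the profile type defined below is $1/n$ with a floor. Its exponent is 4, short of $2\pi$ (Theorem 3.4).
- **Joint inference.** As $N\to\infty$ and then $p\to\infty$, the joint confidence ball can be made exact above the threshold $w=\log p/(8K)$, and no method in our class does so below it (Corollary 3.5). Schedules $\gamma/n$ need $w/\sqrt p\to\infty$.

Section 2 gives the setup and Section 3 the results. Section 4 describes a simple procedure. All proofs are in the Appendix.

**Notation.** The constants $c,C>0$ may change from line to line. Unless stated otherwise they depend only on $\kappa$ and $\alpha$. The same holds for $o(1)$ terms in exponents, which refer to $w\to\infty$.

## 2 Setup and Related Work

### 2.1 Length vs. calibration: A motivating example

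With $\gamma_n=\gamma/n$ and $\gamma\geq1$, the standard limit theorem (Fabian, 1968; Toulis and Airoldi, 2017) states, under regularity conditions, that
$$\sqrt N(\theta_N-\theta_\star)\xrightarrow{d}N_p\big(0,v(F_\star)\big),\qquad v(\lambda)=\frac{\gamma^2\lambda}{2\gamma\lambda-1}.\tag{2}$$
Take $F_\star=\mathrm{diag}(1,\lambda)$ with $\lambda>1$. The shortest valid interval has $w=v(1)$, and the second coordinate then overcovers because
$$\frac{v(1)}{v(\lambda)}=1+\frac{1-1/\lambda}{2\gamma-1}.\tag{3}$$
A larger $\gamma$ evens out the variances, but it also lengthens the intervals. Since $w\sim\gamma/2$, the overcoverage is of order $1/w$.

### 2.2 Models and methods

We call a model **regular** if the following conditions hold.

1. The loss is convex and differentiable on $\mathbb R^p$. Its gradient is $L(Z)$-Lipschitz, with $\mathrm EL(Z)^2<\infty$.
2. The mean gradient $\bar g(\theta)=\mathrm E\nabla\ell(\theta;Z)$ vanishes at $\theta_\star$. Its derivative there equals $F_\star=\mathrm{Var}\,\nabla\ell(\theta_\star;Z)$, whose eigenvalues lie in $\Lambda$.
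3. The limit (2) holds with $\gamma=1$ for the type of update in use.

Condition 3 is the starting point of Chee et al. Our lower bounds use only the **Gaussian model**, which is regular:
$$Z_i\sim N_p(\theta_\star,F_\star^{-1}),\qquad \ell(\theta;Z)=\tfrac12(\theta-Z)^\top F_\star(\theta-Z),\qquad F_\star\text{ diagonal}.$$

A **scheme** builds a finite list of vectors starting from $\theta_0$ and outputs the last one as $\hat\theta$. Each new vector is one of the following:

- a convex combination of earlier vectors;
- an implicit step from an earlier vector, of any positive size, on a convex combination of the $N$ losses.

All indices, scalar step sizes and weights are fixed before the data are seen and do not depend on $\theta_\star$. Schemes include arbitrary schedules, mini-batches, multiple passes in any fixed order, Polyak–Ruppert and tail averaging, and parallel runs with periodic averaging. Chee et al. also use implicit steps in their implementation.

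A **profile** is a continuous function $a:[0,\infty)\to(0,\infty)$ such that $\int_0^\infty ds/a(s)=1$ and $a(s)e^{-s}$ is constant for large $s$. Let $s(t)$ be the inverse of $t(s)=\int_s^\infty du/a(u)$. The corresponding **profile schedule** makes one pass with
$$\gamma_n=a\big(s(n/N)\big)/N$$
and outputs $\theta_N$. The argument $s$ is approximately the sum of the learning rates still to come. The tail condition makes $\gamma_n=1/n$ on an initial fraction of the data.

The **coverage error** of a method is the supremum, over regular models and coordinates, of $\limsup_N|P(\theta_{\star,j}\in C_{N,j})-(1-\alpha)|$. A method is **valid** if the limit inferior of its coverage is always at least $1-\alpha$. For a valid method we call the coverage error its **overcoverage**.

### 2.3 Related work

The closest result is Theorem 3.3 of Chee et al. (2023), which treats the schedules $\gamma/n$. It is classical that slowly decaying or small constant steps give covariance approximately $\gamma_NI/2$ in well-specified models (Fabian, 1968; Pflug, 1986; Mandt et al., 2017). That regime gives exact intervals but has $w\to\infty$, so it gives up the $N^{-1/2}$ length. We are not aware of earlier bounds over all schedules for the trade-off between these two regimes.

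Ge et al. (2019) and Pan et al. (2022) design schedules for the risk on quadratics, and Shen and Li (2026) find the minimax risk of convex averaging and batching. Those problems require the variance to be small, whereas calibration constrains it from both sides. Intervals of data-dependent length (Chen et al., 2020; Lee et al., 2022) fall outside (1). Belomestny et al. (2026) give lower bounds for Gaussian approximation and variance estimation with averaged SGD.

Our proofs use three classical ideas. The first is the rational function of Zolotarev's problem (see Beckermann and Townsend, 2017), which we approximate by discretizing an equilibrium measure. The second is the use of an all-pass filter as an approximate delay. The third is the Tauberian method of Karamata and Freud, which tests a positive measure against sums of exponentials (see Korevaar, 2004). Laplace transforms known only on an interval are also studied by Bertero and Grünbaum (1985) and Brown and Grabovsky (2024).

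## 3 The Trade-off Between Length and Overcoverage

**Theorem 3.1.** *For each $w\ge1$ there is a diagonal $F_\star$ with eigenvalues in $\Lambda$, depending only on $w$ and $\kappa$, with the following property. For every $N$, every scheme and every $t\ge\sqrt{w/N}$, the Gaussian model satisfies*
$$\max_{\theta_\star\in\{\theta_0,\ \theta_0+t\mathbf 1\}}\ \max_j\ \big|P(\theta_{\star,j}\in C_{N,j})-(1-\alpha)\big|\ \ge\ e^{-(4K+o(1))w}.$$
*The right side is positive and does not depend on $N$, $t$ or the scheme.*

No scheme is therefore exact at any finite $w$. The exponent is attained without averaging or extra passes.

**Theorem 3.2.** *For all large $w$ there is a profile schedule, depending only on $w$ and $\kappa$, such that in every regular model, with classical or implicit updates,*
$$\sqrt N(\theta_N-\theta_\star)\xrightarrow{d}N_p(0,\Sigma),\qquad \big(1-e^{-(4K-o(1))w}\big)\,wI\preceq\Sigma\preceq wI .$$
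*Its intervals are valid, with overcoverage at most $e^{-(4K-o(1))w}$.*

Together, the theorems show that the smallest coverage error over all sequences of schemes is $\exp\{-(4K+o(1))w\}$.

**Remark 1 (Why the constants match).** The variance of a scheme, divided by $\lambda$, is the Laplace transform of a positive measure. Nearly constant variance forces that measure to be nearly uniform on a long initial interval, and this uses up data. Both proofs rely on one rational function, which acts as a delay of length $U$ and has size about $e^{-KU}$ on $\Lambda$. It supplies the test function for Theorem 3.1 and the schedule for Theorem 3.2.

**Remark 2 (Scope).** Some restriction on the method is necessary. With a consistent estimate of the $p\times p$ matrix $F_\star$, one could add noise of covariance $(wI-F_\star^{-1})/N$ to an efficient estimator and obtain exact coverage. Theorem 3.1 does not cover added noise, momentum, matrix preconditioning, or randomized or data-dependent plans. Its asymptotic conclusion does cover classical updates with profile schedules, since they have the same limit law as implicit updates (Lemma A.1).

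### 3.1 Short intervals and decreasing learning rates

At $w=1$, the overcoverage found by Chee et al. cannot be reduced.

**Theorem 3.3.** *A sequence of schemes that does not depend on the model and is valid at $w=1$ has overcoverage at least $\alpha-2\Phi\big(-z\sqrt{2-1/\kappa}\big)$. The schedule $\gamma_n=1/n$ attains this value.*

For $w>1$, a floor on the learning rate already gives an exponential gain. For $m\geq1$, put
$$w_m=\frac m2\big(1+e^{-2(m-1)}\big).$$

**Theorem 3.4.**

*(i) In regular models, the schedule $\gamma_n=\max\{1/n,\ m/N\}$ has limiting covariance $v(F_\star)$, where*
$$v(\lambda)=\frac m2\Big(1+\frac{e^{-2\lambda(m-1)}}{2\lambda-1}\Big).$$
*It is valid at $w=w_m$, with overcoverage at most $Ce^{-4w}$.*

*(ii) If $\kappa=\infty$, no nonincreasing profile schedule that is valid at $w_m$ has smaller overcoverage.*

*(iii) For every $\kappa>1$ and $w\ge5$, every valid nonincreasing profile schedule has overcoverage at least $cw^{-2}e^{-4w}$.*

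Since $4K\ge2\pi>4$, a profile schedule with the optimal exponent must raise its learning rate somewhere.

### 3.2 Joint inference

The joint region of Chee et al. corresponds to the ball
$$\{\theta:N\|\hat\theta-\theta\|^2\le w\chi_{\alpha,p}\},$$
where $\chi_{\alpha,p}$ is the upper $\alpha$-quantile of $\chi^2_p$. Let $\Delta_p$ be its coverage error over regular models of dimension $p$, with $w=w(p)$.

**Corollary 3.5.** *Fix $\eta\in(0,1)$ and let $p\to\infty$.*

*(i) If $w\ge(1+\eta)\log p/(8K)$, the schedule of Theorem 3.2 has $\Delta_p\to0$. Moreover, the total variation distance between its limit law and $N_p(0,wI)$ tends to zero, uniformly over regular models.*

*(ii) If $0<w\le(1-\eta)\log p/(8K)$, then $\liminf_p\Delta_p>0$ for all schemes that depend on $N$ and $p$ but not on the model.*

In case (i), the $p$ estimates are asymptotically independent with a known common variance, whatever the correlations in $F_\star$. By (3), achieving this with a schedule $\gamma/n$ requires $w/\sqrt p\to\infty$.

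## 4 Concrete Method and Implementation

The schedule of Theorem 3.2 is designed for large $w$. For moderate $w$, the floor of Theorem 3.4 is simpler. We state it in the original units.

**Algorithm 1** Inference with a floor on the learning rate.

> **Input:** data $Z_1,\dots,Z_N$, a bound $0<\lambda_0\le\lambda_{\min}(F_\star)$, and $m\ge1$.
>
> Run one pass of SGD with $\gamma_n=\max\{1/n,\ m/N\}/\lambda_0$.
>
> **Output:** the intervals $\theta_{N,j}\pm z\sqrt{\gamma_N(1+e^{-2(m-1)})/2}$.

Table 1 compares this procedure with the best schedule $\gamma/n$ at the same interval length. The entries are evaluated from (3) and Theorem 3.4(i).

| $m$ | Relative length $\sqrt{w_m}$ | Best $\gamma/n$ | Algorithm 1 |
|---|---|---|---|
| 1 | 1.00 | 99.4% | 99.4% |
| 2 | 1.07 | 98.3% | 96.3% |
| 3 | 1.24 | 97.2% | 95.2% |
| 4 | 1.42 | 96.6% | 95.03% |

Table 1: Largest limiting coverage of valid 95% intervals when $\kappa=\infty$.

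## 5 Concluding Remarks

For predetermined implicit SGD with convex averaging, overcoverage cannot be eliminated, and at the shortest valid length the method of Chee et al. is optimal. The overcoverage can, however, be made exponentially small in the squared length, and the best exponent is $4K$.

Our positive results take $N\to\infty$ at fixed $p$. They need the horizon $N$ and, like the original method, a lower bound on $\lambda_{\min}(F_\star)$. We leave open the exact optimum over all schemes at a fixed $w>1$.

# Appendix

## A Sampling properties of schedules and schemes

**Lemma A.1.** *In a regular model, a profile schedule with either update satisfies $\sqrt N(\theta_N-\theta_\star)\xrightarrow{d}N_p(0,v_a(F_\star))$, where*
$$v_a(\lambda)=\lambda\int_0^\infty a(s)e^{-2\lambda s}\,ds .$$

*Proof.* In this proof, constants may depend on the model and the profile. Let $a(s)e^{-s}$ be constant for $s\ge s_0$. Put $t_0=t(s_0)=1/a(s_0)$ and $n_0=\lfloor t_0N\rfloor$. Then $\gamma_n=1/n$ for $n\le n_0$, and $\gamma_n\le C/N$ afterwards.

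Write $e_n=\theta_n-\theta_\star$, $\xi_n=\nabla\ell(\theta_\star;Z_n)$ and $g_n=\nabla\ell(\theta_{n-1};Z_n)$. Let $G_n$ be the gradient used in step $n$. For an implicit step, convexity gives $(g_n-G_n)^\top G_n\ge0$. Thus, for either update,
$$\|G_n\|\le\|g_n\|\le\|\xi_n\|+L(Z_n)\|e_{n-1}\|,\qquad \|G_n-g_n\|\le\gamma_nL(Z_n)\|g_n\|.$$
Since $e_{n-1}^\top\bar g(\theta_{n-1})\ge0$, it follows that
$$\mathrm E\big(\|e_n\|^2\mid\theta_{n-1}\big)\le(1+C\gamma_n^2)\|e_{n-1}\|^2+C\gamma_n^2 .$$
Fix $M$ and condition on $\|e_{n_0}\|\le M/\sqrt N$. Then $\mathrm E\|e_n\|^2=O(1/N)$ uniformly for $n_0\le n\le N$.

Define $\tilde e_{n_0}=e_{n_0}$ and $\tilde e_n=(I-\gamma_nF_\star)\tilde e_{n-1}-\gamma_n\xi_n$. The difference $e_N-\tilde e_N$ is a sum over $n>n_0$, with deterministic matrix weights of norm $O(1/N)$, of three terms:

- The terms $G_n-g_n$ contribute $O(1/N)$ in $L^1$.
- The terms $g_n-\xi_n-\bar g(\theta_{n-1})$ are martingale differences with second moment $O(1/N)$. They contribute $O(1/N)$ in $L^2$.
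- The terms $\bar g(\theta_{n-1})-F_\star e_{n-1}$ have norm at most $\epsilon\|e_{n-1}\|+C_\epsilon\|e_{n-1}\|^2$ for every $\epsilon>0$. They contribute $o(N^{-1/2})$ in $L^1$.

By (2), $\sqrt Ne_{n_0}$ is tight. Letting $M\to\infty$ shows that $\sqrt N(e_N-\tilde e_N)\to0$ in probability.

The product of the matrices $I-\gamma_nF_\star$ over $n>tN$ converges to $e^{-s(t)F_\star}$, uniformly for $t\in[t_0,1]$. Apply (2) to $e_{n_0}$ and the Lindeberg theorem to the later, independent noise. The limit of $\sqrt N\tilde e_N$ is normal, with variance function
$$\frac{\lambda e^{-2\lambda s_0}}{(2\lambda-1)t_0}+\lambda\int_{t_0}^1a(s(t))^2e^{-2\lambda s(t)}\,dt .$$
Since $dt=-ds/a(s)$, these two terms are the parts of $v_a(\lambda)$ over $s>s_0$ and $s\le s_0$. □

**Lemma A.2.** *Every scheme determines a probability measure $P_0$ and positive measures $Q_1,\dots,Q_N$ on $[0,\infty)$, with Laplace transforms $b$ and $k_1,\dots,k_N$, such that $b(\lambda)+\lambda\sum_ik_i(\lambda)=1$ and the following holds. In the Gaussian model, a coordinate $j$ with information $\lambda$ satisfies*
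$$\hat\theta_j=b(\lambda)\theta_{0,j}+\lambda\sum_ik_i(\lambda)Z_{i,j}.$$
*Moreover, with $H=N\sum_iQ_i*Q_i$ and any $s>0$,*
$$v(\lambda):=N\,\mathrm{Var}(\hat\theta_j)=N\lambda\sum_ik_i(\lambda)^2=\lambda\int e^{-\lambda u}H(du),\tag{4}$$
$$H([0,2s])\ \ge\ s^2\big(1-e^sb(1)\big)_+^2 .\tag{5}$$

*Proof.* The representation holds for $\theta_0$ and is preserved by convex combinations. An implicit step of size $\gamma$ with batch weights $\omega_i$ maps a coordinate $x$ to
$$\frac{x+\gamma\lambda\sum_i\omega_iZ_{i,j}}{1+\gamma\lambda}.$$
The factor $1/(1+\gamma\lambda)$ is the Laplace transform of the exponential law $E_\gamma$ with mean $\gamma$. The step therefore replaces $P_0$ by $P_0*E_\gamma$ and $Q_i$ by $(Q_i+\gamma\omega_i\delta_0)*E_\gamma$. The coefficients of $\theta_{0,j}$ and the data still sum to one. This proves the representation, and (4) follows because $\mathrm{Var}(Z_{i,j})=1/\lambda$.

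Since $\sum_ik_i=(1-b)/\lambda$, uniqueness of Laplace transforms gives $\sum_iQ_i(du)=P_0((u,\infty))\,du$. By Cauchy–Schwarz,
$$H([0,2s])\ge N\sum_iQ_i([0,s])^2\ge\Big(\sum_iQ_i([0,s])\Big)^2\ge s^2P_0((s,\infty))^2 .$$
Finally, $P_0([0,s])\le e^sb(1)$ by Markov's inequality. □

## B A delay that is small on the spectrum

**Lemma B.1.** *For every large $U$ there are nodes $1=\mu_0<\mu_1<\cdots$ in $\Lambda$, at most $CU$ of them if $\kappa<\infty$, such that*
$$B(\lambda)=\prod_j\frac{\mu_j-\lambda}{\mu_j+\lambda},\qquad D=\sum_j\frac2{\mu_j}$$
*have the following properties.*

*(a) $U\le D\le U+2$, and $|B(\mathrm i\xi)-e^{-\mathrm i\xi D}|\le\min\{2,\ D|\xi|^3/3\}$ for real $\xi$.*

*(b) $|B(\lambda)|\le U^Ce^{-KU}$ for $\lambda\in\Lambda$.*

*(c) $\prod_{j\ne i}\big|(\mu_j+\mu_i)/(\mu_j-\mu_i)\big|\le e^{KU}$ for every $i$.*

*Proof.* On $\Lambda$, define the measure
$$\sigma(dy)=\frac{dy}{\sqrt{(y^2-1)(1-y^2/\kappa^2)}} .$$
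Substitute $t=y^2$ and use the Stieltjes transform of the arcsine law, or its limit if $\kappa=\infty$. For $0\le x<1$, and by continuation for $\operatorname{Im}x>0$, this gives
$$\int\frac{2y}{y^2-x^2}\,\sigma(dy)=\frac{\pi}{\sqrt{(1-x^2)(1-x^2/\kappa^2)}} .\tag{6}$$
Integrate (6) from 0 to a point of $\Lambda$ through the upper half-plane, and take real parts. The boundary values of the right side are purely imaginary on $(1,\kappa)$. Hence
$$\int\log\Big|\frac{y+x}{y-x}\Big|\,\sigma(dy)=\pi K\qquad(x\in\Lambda).\tag{7}$$

Let $r(y)=\sigma([1,y])$, with inverse $y(r)$. Put $\tau=\pi/U$, and take $\mu_j=y(j\tau)$ for all integers $j\ge0$ with $j\tau\le\sigma(\Lambda)$. If $\kappa<\infty$ then $\sigma(\Lambda)<\infty$, so there are at most $CU$ nodes. We call the intervals $[j\tau,(j+1)\tau]$, intersected with the range of $r$, cells.

(a) The function $2/y(r)$ decreases from 2. Its integral is $\pi$, by (6) at $x=0$. Comparing sum and integral gives $\pi\le\tau D\le\pi+2\tau$. In particular, $B$ is analytic on $\operatorname{Re}\lambda>-1$, even when the product is infinite. For the second claim, use
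$$B(\mathrm i\xi)=\exp\Big\{-2\mathrm i\sum_j\arctan(\xi/\mu_j)\Big\},$$
together with $|x-\arctan x|\le|x|^3/3$ and $\mu_j\ge1$.

For (b) and (c), fix $x\in\Lambda$ and put $f(r)=\log|(y(r)+x)/(y(r)-x)|$. This function is nonnegative, increases up to $r(x)$ and decreases afterwards. Its integral is $\pi K$ by (7).

(c) Take $x=\mu_i$. For $j\ne i$, the number $\tau f(j\tau)$ is at most the integral of $f$ over the adjacent cell on the side of $i\tau$. These cells are distinct, so $\sum_{j\ne i}f(j\tau)\le\pi K/\tau=KU$.

(b) We may assume that $x$ is not a node. Each $\tau f(j\tau)$ is at least the integral of $f$ over the adjacent cell, possibly empty, on the side away from $r(x)$. These cells cover everything except the cell $I$ containing $r(x)$. Thus
$$-\log|B(x)|=\sum_jf(j\tau)\ge KU-\tau^{-1}\int_If .$$
In the variable $t=\log y$, we have $dr/dt\le C\{1+t^{-1/2}+(\log\kappa-t)^{-1/2}\}$, where the last term is absent if $\kappa=\infty$. Therefore $|\log y(r)-\log x|\ge c|r-r(x)|^2$ on $I$. It follows that
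$$f(r)=\log\coth\frac{|\log y(r)-\log x|}{2}\le\log\Big(1+\frac{C}{|r-r(x)|^2}\Big)\qquad(r\in I).$$
Integrating gives $\tau^{-1}\int_If\le C\log U$. □

## C Results for Section 3

### C.1 The lower bound

**Lemma C.1.** *For each $\bar w\ge1$ there are a finite set $S\subset\Lambda$ containing 1 and a number $\epsilon=e^{-(4K+o(1))\bar w}>0$ such that, for every $N$, every scheme and every $w\in(0,\bar w]$,*
$$\max\Big\{\max_{\lambda\in S}|v(\lambda)/w-1|,\ b(1)^2\Big\}\ge\epsilon .$$

*Proof.* The claim for one value of $\bar w$ gives a positive bound for all smaller values, so we may take $\bar w$ large. We may also take $\kappa<\infty$. The case $\kappa=\infty$ then follows by letting a finite $\kappa$ grow slowly enough with $\bar w$, since $K\to\pi/2$.

Apply Lemma B.1 with $U=2\bar w+C_1\bar w^{7/9}$, where $C_1$ is chosen below. Set
$$\lambda_{ij}=(\mu_i+\mu_j)/2,\qquad S=\{\lambda_{ij}\},\qquad\epsilon=U^{-3}e^{-2KU}.$$
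Suppose that the conclusion fails.

*Step 1: an approximate indicator.* The rational function $(1-B(\lambda))/\lambda$ vanishes at infinity. Its only poles are simple ones at the points $-\mu_i$. It is therefore the Laplace transform of
$$\psi(u)=\sum_ic_ie^{-\mu_iu},\qquad c_i=2\prod_{j\ne i}\frac{\mu_j+\mu_i}{\mu_j-\mu_i}.$$
By Lemma B.1(c), $A:=\sum_i|c_i|\le CUe^{KU}$. Hence $\epsilon A^2\le1$ for large $U$.

Since $B(\mu_i)=0$, we have $\int_0^\infty\psi(u)e^{-\mu_iu}du=1/\mu_i$. Consequently
$$\int_0^\infty\psi^2=\sum_i\frac{c_i}{\mu_i}=\int_0^\infty\psi=-B'(0)=D .$$
Plancherel's theorem and Lemma B.1(a), with the integral split at $|\xi|=U^{-1/3}$, give
$$\|\psi-\mathbf 1_{[0,D]}\|_2^2=\frac1{2\pi}\int_{\mathbb R}\frac{|B(\mathrm i\xi)-e^{-\mathrm i\xi D}|^2}{\xi^2}\,d\xi\le CU^{1/3}.\tag{8}$$

*Step 2: a nonnegative test function.* Put $T=U^{7/9}$ and
$$\varphi(u)=\frac1T\int_{u/2}^{u/2+T}\psi(x)^2dx=\sum_{i,j}d_{ij}e^{-\lambda_{ij}u},\qquad\text{where } |d_{ij}|\le|c_ic_j| .$$
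Then $\varphi\ge0$ and $\int_0^\infty\varphi\le2D$. By (8) and the triangle inequality in $L^2$,
$$\varphi(u)\ge\big(1-CU^{1/6}T^{-1/2}\big)^2\ge1-CU^{-2/9}\qquad\text{for }0\le u\le2(D-T).\tag{9}$$

*Step 3: comparison.* By (4) and the assumed bound on $v$,
$$\int\varphi\,dH=\sum_{i,j}d_{ij}\frac{v(\lambda_{ij})}{\lambda_{ij}}\le w\Big(\int_0^\infty\varphi+\epsilon A^2\Big)\le w(2U+5).$$
Since $b(1)<\sqrt\epsilon$ and $K>1$, we also have $e^Db(1)\le1/U$. Combining (9) with (5) at $s=D-T$ gives
$$\int\varphi\,dH\ge(1-CU^{-2/9})(D-T)^2(1-1/U)^2\ge(1-CU^{-2/9})U^2 .$$
Thus $w\ge U/2-CU^{7/9}$, with $C$ independent of $C_1$. For $C_1$ large enough, this contradicts $w\le\bar w$. □

*Proof of Theorem 3.1.* Take $S$ and $\epsilon$ from Lemma C.1 with $\bar w=w$, and let the diagonal of $F_\star$ list the elements of $S$. Let $\delta$ be the left side in the theorem. We may assume that $\delta$ is below a small constant depending on $\alpha$.

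At $\theta_\star=\theta_0$, a coordinate with information $\lambda$ has coverage $2\Phi\big(z\sqrt{w/v(\lambda)}\big)-1$. This is strictly decreasing in $v(\lambda)/w$ and has a nonzero derivative at 1. Hence $|v(\lambda)/w-1|\le C\delta$ on $S$.

Now consider the coordinate with $\lambda=1$, and put $\rho^2=v(1)/w\in[1/2,2]$. For a standard normal $X$, let $R(x)=P(|x+\rho X|\le z)$. This function decreases on $[0,\infty)$, and differentiation gives $R'(x)\le-cx$ on $[0,1]$. The coverages at the two values of $\theta_\star$ are $R(0)$ and $R\big(b(1)t\sqrt{N/w}\big)\le R(b(1))$. Since $0\le b(1)\le1$, we obtain $cb(1)^2\le2\delta$.

Lemma C.1 now gives $C\delta\ge\epsilon$. □

### C.2 The matching schedule

*Proof of Theorem 3.2.* Apply Lemma B.1 with $U=4w-C_2w^{2/3}$, where $C_2$ is chosen below. Define
$$\hat q(\lambda)=\frac{2\{B(\lambda)-e^{-\lambda D}\}}{\lambda^3}.$$
By Lemma B.1(a), the singularity at 0 is removable. Since $|B|\le1$ on the closed right half-plane, $\hat q=O(|\lambda|^{-3})$ there. By the Paley–Wiener theorem and Fourier inversion, $\hat q$ is the Laplace transform of a real continuous function $q$ with $q(0)=0$ and
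$$\sup_u|q(u)|\le\frac1\pi\int_{\mathbb R}\min\Big\{\frac2{|\xi|^3},\frac D3\Big\}d\xi\le CU^{2/3}.$$

Put
$$h_0(u)=1+\frac{(u-D)_+^2+q(u)}U .$$
Then $h_0(u)\ge1-CU^{-1/3}+(u-D)_+^2/U>0$, which gives
$$\int_0^\infty\frac{du}{h_0(u)}\le U+CU^{2/3}.\tag{10}$$
The Laplace transform of $(u-D)_+^2$ is $2e^{-\lambda D}/\lambda^3$. By Lemma B.1(b), for $\lambda\in\Lambda$,
$$\Big|\lambda\int_0^\infty h_0(u)e^{-\lambda u}du-1\Big|=\frac{2|B(\lambda)|}{U\lambda^2}\le U^Ce^{-KU}=:\epsilon .\tag{11}$$

Two adjustments turn $h_0$ into a profile.

First, replace $h_0(u)$ by $h_0(u_0)e^{(u-u_0)/2}$ for $u\ge u_0$. The function $h_0$ grows quadratically, and $\lambda e^{-\lambda u}\le e^{-u}$ for $\lambda,u\ge1$. Hence the changes in (10) and (11) vanish as $u_0\to\infty$, uniformly in $\lambda$. Choose $u_0$ so that (10) holds with $C+1$ in place of $C$, and the error in (11) is at most $2\epsilon$.

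Second, choose $C_2$ so large that the integral in (10) is at most $J:=4w/(1+2\epsilon)$. Shift the function to the right by $x\ge0$ and set it equal to 1 on $[0,x]$. This preserves continuity, adds $x$ to the integral in (10), and multiplies the error in (11) by $e^{-\lambda x}\le1$. Choose $x$ so that the resulting function $h$ satisfies $\int_0^\infty du/h(u)=J$.

Now $a(s)=(J/2)\,h(2s)$ is a profile, and for $\lambda\in\Lambda$,
$$v_a(\lambda)=\frac J4\,\lambda\int_0^\infty h(u)e^{-\lambda u}du\ \in\ \big[(1-4\epsilon)w,\ w\big].$$
Since $4\epsilon=e^{-(4K-o(1))w}$, Lemma A.1 gives the covariance bounds. The same bounds hold for each diagonal entry of $\Sigma$, which gives the coverage statement. □

### C.3 The remaining results

*Proof of Theorem 3.3.* Use the scalar Gaussian model and the notation of Lemma A.2, with limits taken as $N\to\infty$. Validity at $\theta_\star=\theta_0$ gives $\limsup v(1)\le1$. Validity at $\theta_\star=\theta_0+1$ then gives $b(1)\to0$. Hence
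$$N\sum_i\big(k_i(1)-1/N\big)^2=v(1)-1+2b(1)\to0 .$$
Fix $\lambda\in\Lambda$. Cauchy–Schwarz for the measure $Q_i$ gives $k_i(\lambda)^2\le k_i(1)k_i(2\lambda-1)$. Since each $k_i$ is nonincreasing, $N\sum_ik_i(2\lambda-1)^2\le v(1)$. Applying Cauchy–Schwarz to the second sum below, we obtain
$$\frac{v(\lambda)}\lambda\le\sum_ik_i(2\lambda-1)+N\sum_i\Big(k_i(1)-\frac1N\Big)k_i(2\lambda-1)\le\frac1{2\lambda-1}+o(1).$$
The coverage at $\theta_\star=\theta_0$ is therefore asymptotically at least $2\Phi\big(z\sqrt{2-1/\lambda}\big)-1$. Let $\lambda\uparrow\kappa$. Attainment follows from (2) with $\gamma=1$. □

*Proof of Theorem 3.4.* (i) The schedule has profile $a_m(s)=m\max\{1,e^{s-m+1}\}$, and Lemma A.1 gives the formula. On $[1,\infty)$, the function $v$ decreases from $w_m$ to $m/2$. Since $2w_m\le m+1$, we have
$$1\le w_m/v\le1+e^{-2(m-1)}\le1+e^{4-4w_m}.$$

(ii) A nonincreasing schedule corresponds to a nondecreasing profile $a$. As $\lambda\to\infty$, $v_a(\lambda)\to a(0)/2$. It therefore suffices to show that $a(0)\le m$.

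Suppose that $a(0)=m'>m$, and put $\beta=m'e^{1-m'}$. The function $x\mapsto xe^{-2s}+\beta^2/x$ is minimized over $x\ge m'$ at $x=\max\{m',\beta e^s\}=a_{m'}(s)$. Evaluating it at $a(s)$ and integrating over $s$ gives
$$v_a(1)+\beta^2\ge w_{m'}+\beta^2 .$$
The map $m\mapsto w_m$ is strictly increasing, because $e^{2(m-1)}>2m-1$ for $m>1$. Thus $v_a(1)>w_m$, which contradicts validity.

(iii) Let $a$ be nondecreasing with $v_a(1)\le w$. Since $v_a(1)\ge a(1/w)e^{-2/w}/2$ and $w\geq5$, we have $a(1/w)\le2w+5$. Also $s/a(s)\le\int_0^sdu/a(u)\le1$, so $a(2w+6)\ge2w+6$. The measure $da$ therefore has mass at least 1 on $[1/w,\,2w+6]$.

Take $\lambda=\min\{2,\kappa\}$. Integration by parts gives
$$v_a(1)-v_a(\lambda)=\frac12\int_0^\infty e^{-2s}\big(1-e^{-2(\lambda-1)s}\big)\,da(s)\ge\frac cw\,e^{-4w}.$$
Hence $1-v_a(\lambda)/w\ge cw^{-2}e^{-4w}$. The Gaussian model with information $\lambda$ has the claimed overcoverage. □

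*Proof of Corollary 3.5.* (i) By Theorem 3.2, the eigenvalues $x_j$ of $\Sigma/w$ satisfy $|x_j-1|=o(p^{-1/2})$ uniformly. The Kullback–Leibler divergence of $N_p(0,\Sigma)$ from $N_p(0,wI)$ is
$$\tfrac12\sum_j(x_j-1-\log x_j)=o(1).$$
Pinsker's inequality gives both claims.

(ii) Suppose that $\Delta_p\to0$ along a subsequence, and use the Gaussian models with $F_\star=\lambda I$. At $\theta_\star=\theta_0$, the ball has coverage $P\big(\chi_p^2\,v(\lambda)/w\le\chi_{\alpha,p}\big)$. The central limit theorem for $\chi^2_p$ forces
$$\sup_{\lambda\in\Lambda}\ \limsup_N|v(\lambda)/w-1|=o(p^{-1/2}).$$
For each large $p$ in the subsequence, coverage at $\theta_\star=\theta_0+\mathbf 1$ also forces $b(1)\to0$ as $N\to\infty$.

Apply Lemma C.1 with $\bar w=(1-\eta)\log p/(8K)$. Since $S$ is finite, some $\lambda\in S$ satisfies
$$\limsup_N|v(\lambda)/w-1|\ge p^{-(1-\eta)/2-o(1)},$$
which is a contradiction. □
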